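# Two short proofs on metric regularity relative to a cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a direct proof of the coderivative criterion of Ngai, Tron and Théra for metric regularity relative to a cone. The criterion concerns closed multifunctions between Asplund spaces whose values are convex near the reference point. The proof uses Ekeland's principle once and the extremal principle once, and yields the same modulus. A misplaced absolute value in the original statement has to be removed, as an example shows. We also derive their theorem on stability under small Lipschitz perturbations, with a better constant, from an elementary iteration.

**Keywords** Metric regularity relative to a cone · Directional metric regularity · Coderivative · Extremal principle · Lipschitz perturbation

**Mathematics Subject Classification** 49J52 · 49J53 · 90C30

## 1 Introduction and preliminaries

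Following Robinson [14], constraint systems and optimality conditions are commonly written as inclusions $y\in F(x)$. Metric regularity bounds the distance from $x$ to the solution set by a multiple of the residual $d(y,F(x))$; see [5, 9, 11]. For degenerate systems such a bound may survive only when $y$ is displaced from $F(x)$ in certain directions. This note concerns the case where these directions form a cone.

### Notation

A multifunction $F:X\rightrightarrows Y$ is *closed* if its graph $\operatorname{gph}F$ is closed. We write $\mathbb B(x,r)$ for an open ball and $\bar{\mathbb B}$ for the closed unit ball. Products carry the maximum norm, and $d(x,\emptyset)=+\infty$. For a nonempty cone $C$ in a normed space $Y$, not necessarily convex or closed, and for $\delta>0$, put
$$C(\delta):=\{v\in Y:\ d(v,C)\le\delta\|v\|\}.$$
This is a cone containing $0$. It equals $Y$ when $\delta\ge1$.

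**Definition 1.1** ([13]) Let $X$ be a metric space. The multifunction $F$ is *metrically regular relative to $C$* at $(x_0,y_0)\in\operatorname{gph}F$ with modulus $\tau>0$ if there are $\varepsilon,\delta>0$ such that
$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))\tag{1.1}$$
for all $(x,y)\in\mathbb B(x_0,\varepsilon)\times\mathbb B(y_0,\varepsilon)$ with $y\in F(x)+C(\delta)$ and $d(y,F(x))<\varepsilon$. The infimum of such $\tau$ is denoted by $\operatorname{reg}_CF(x_0,y_0)$.

In [13], $F^{-1}(y)$ is intersected with the closure of $\{x: y\in F(x)+C(\delta)\}$. This changes nothing, because $0\in C(\delta)$.

Regularity along one direction, and its stability, were studied by Arutyunov, Avakov and Izmailov [1, 2]. Ioffe [10] placed it in the framework of regularity relative to a set. Ngai and Théra [12, Theorem 5] found a coderivative criterion for it, for pseudo-Lipschitz multifunctions with convex values. Ngai, Tron and Théra [13] passed from directions to cones. They obtained a stability theorem (their Theorem 4.1) and a coderivative criterion without the pseudo-Lipschitz assumption (their Theorem 5.1). A different directional notion, based on minimal time functions, is treated in [6, 7].

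Both proofs in [13] rest on a slope criterion for a relative lower semicontinuous envelope of $d(y,F(\cdot))$. The proof of the coderivative criterion also needs a fuzzy intersection formula for three sets, a verification of its qualification condition, a fuzzy sum rule, and a case distinction on the size of a multiplier. We know of no other proof of that criterion.

The argument below needs none of these steps. We keep one point of $F(x)$ on a fixed ray ending at $y$. If the inclusion is not solved at an Ekeland point, an explicit convex set of descent directions misses the graph. Separating it from the graph gives all the multiplier estimates in one inequality.

Several ingredients are borrowed. The doubled mapping $F\times F$ and the truncation by a convex combination come from [12, 13]. The use of Ekeland's principle on a graph with a weighted metric is standard [9]. The iteration in Section 3 is that of Lyusternik and Graves [4, 5], and the idea of shifting the target along the cone already appears in [13].

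Section 2 collects the tools, Section 3 treats stability, and Section 4 proves the coderivative criterion. Sections 3 and 4 are independent, and no result of [12, 13] is used.

## 2 Basic definitions and tools

Let $\Omega$ be a subset of a Banach space $Z$. The *Fréchet normal cone* $N(\Omega,z)$ at $z\in\Omega$ consists of the $z^*\in Z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. In particular,
$$z^*\in N(\Omega,z),\quad [z,z']\subset\Omega\quad\Longrightarrow\quad\langle z^*,z'-z\rangle\le0.\tag{2.1}$$
The *Fréchet coderivative* of a multifunction $G$ at $z\in\operatorname{gph}G$ is
$$D^*G(z)(y^*):=\{x^*:\ (x^*,-y^*)\in N(\operatorname{gph}G,z)\}.$$

Finite products of Asplund spaces are Asplund. We use two classical principles.

**Ekeland's principle** [8]. *Let $f\ge0$ be a finite lower semicontinuous function on a complete metric space $M$, and let $z'\in M$. There is $\bar z\in M$ such that $f(\bar z)+d(\bar z,z')\le f(z')$ and $f(z)+d(z,\bar z)\ge f(\bar z)$ for all $z\in M$.*

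**Extremal principle** [11, Theorem 2.20]. *Let $\Omega_1,\Omega_2$ be closed subsets of an Asplund space, and let $\bar z\in\Omega_1\cap\Omega_2$. Suppose that $\Omega_1\cap(\Omega_2+k_n)\cap U=\emptyset$ for some neighborhood $U$ of $\bar z$ and some sequence $k_n\to0$. Then for each $\varepsilon>0$ there are $z_i\in\Omega_i\cap\mathbb B(\bar z,\varepsilon)$ and $\zeta^*$ with $\|\zeta^*\|=1/2$ such that*
$$d(\zeta^*,N(\Omega_1,z_1))\le\varepsilon,\qquad d(-\zeta^*,N(\Omega_2,z_2))\le\varepsilon.$$

The second principle is equivalent to the fuzzy sum rule used in [13]; see [11, Theorem 2.33]. We need only the following special case, a nonconvex separation property of a familiar kind (compare [3]).

**Lemma 2.1** *Let $\Omega$ be a closed subset of an Asplund space, let $\bar z\in\Omega$, and let $D$ be a nonempty closed bounded convex set. Suppose that $(\bar z+sD)\cap\Omega=\emptyset$ for all $s$ in some interval $(0,s_0)$. Then there are $z_n\to\bar z$ in $\Omega$ and $z_n^*\in N(\Omega,z_n)$ with $\|z_n^*\|=1$ such that*
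$$\liminf_{n\to\infty}\ \inf_{k\in D}\langle z_n^*,k\rangle\ge0.$$

*Proof.* Since $\bar z\in\Omega$, we have $\beta:=d(0,D)>0$. Hence the convex cone $K:=\bigcup_{s\ge0}sD$ is closed. Fix $k_0\in D$. Each point of $K+k_0/n$ lies in $sD$ for some $s>0$, and then has norm at least $s\beta$. So $\bar z+K+k_0/n$ does not meet $\Omega$ in $\mathbb B(\bar z,s_0\beta)$.

Apply the extremal principle to $\Omega$ and $\bar z+K$. By (2.1), every normal to $\bar z+K$ is nonpositive on $K$. We thus obtain normals to $\Omega$, at points tending to $\bar z$, whose norms tend to $1/2$ and which are at least $-o(1)\|k\|$ at each $k\in K$. It remains to normalize them and recall that $D$ is bounded. □

## 3 Stability under Lipschitz perturbations

**Theorem 3.1** *Let $X$ be a complete metric space, $Y$ a normed space and $C\subset Y$ a nonempty cone. Let $F:X\rightrightarrows Y$ be closed and satisfy Definition 1.1 at $(x_0,y_0)$ with constants $\tau,\varepsilon,\delta$. Let $g:X\to Y$ be Lipschitz near $x_0$ with constant $L>0$. If $(3+2/\delta)\tau L<1$, then*
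$$\operatorname{reg}_C(F+g)(x_0,y_0+g(x_0))\le\Big(\frac1\tau-\Big(3+\frac2\delta\Big)L\Big)^{-1}.$$
*If $\delta\ge1$, the factor $3+2/\delta$ can be replaced by $1$ in both places.*

*Proof.* Take $c>1+1/\delta$ and $\theta>\tau$ with $(2c+1)\theta L<1$, and set
$$\kappa:=\big(1/\theta-(2c+1)L\big)^{-1},\qquad q:=(c+1)\theta L<1.$$
Then $(1-q)\kappa=\theta(1+cL\kappa)$. Define $\rho>0$ by $c\rho+1=\delta(c-1)$. For a unit vector $b\in C(\rho)$ and $\|p\|\le1$, we have $d(cb+p,C)\le c\rho+1\le\delta\|cb+p\|$. Thus
$$cb+\bar{\mathbb B}\subset C(\delta).\tag{3.1}$$

Let $(x,y)$ be near $(x_0,y_0+g(x_0))$, with $y-g(x)\in F(x)+C(\rho)$ and with $\ell:=d(y-g(x),F(x))$ small. We show that $d(x,(F+g)^{-1}(y))\le\kappa\ell$. As $F(x)$ is closed, we may assume $\ell>0$. Then $y-g(x)-\lambda b\in F(x)$ for some $\lambda>0$ and some unit vector $b\in C(\rho)$. Put
$$R_k:=q^k\min\{\kappa\ell,\ \lambda/(cL)\}.$$
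Starting from $u_0:=x$, we construct points $u_k$ such that
$$v_k:=y-g(u_k)-cLR_kb\in F(u_{k+1}),\qquad d(u_k,u_{k+1})\le R_k-R_{k+1}.\tag{3.2}$$

If $cLR_0=\lambda$, take $u_1:=x$. Otherwise $R_0=\kappa\ell$ and $v_0\in F(x)+(\lambda-cLR_0)b\subset F(x)+C(\delta)$. Then (1.1) gives
$$d(x,F^{-1}(v_0))<\theta(1+cL\kappa)\ell=R_0-R_1,$$
which provides $u_1$.

Suppose that (3.2) holds up to index $k$, and put $\Delta:=R_k-R_{k+1}$. By (3.1),
$$v_{k+1}-v_k=cL\Delta b+g(u_k)-g(u_{k+1})\in L\Delta(cb+\bar{\mathbb B})\subset C(\delta).$$
Since $v_k\in F(u_{k+1})$, (1.1) gives
$$d(u_{k+1},F^{-1}(v_{k+1}))<\theta(c+1)L\Delta=R_{k+1}-R_{k+2},$$
which provides $u_{k+2}$.

Throughout the induction, $d(u_k,x)\le\kappa\ell$. Moreover, $\|v_k-(y-g(x))\|$ and all residuals used are at most $(1+(c+1)L\kappa)\ell$. So every use of (1.1) and of the Lipschitz bound is legitimate once $(x,y)$ is near enough and $\ell$ is small enough, independently of $k$, $b$ and $\lambda$.

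By (3.2), $u_k$ converges to some $u$ with $d(x,u)\le\kappa\ell$, and $v_k\to y-g(u)$. The graph of $F$ is closed, so $y\in F(u)+g(u)$. Now let $c\downarrow1+1/\delta$ and $\theta\downarrow\tau$.

If $\delta\ge1$, then $C(\delta)=Y$, and the same argument works with $c=0$, $\rho=1$ and $R_k=q^k\kappa\ell$. □

**Corollary 3.1** ([13, Theorem 4.1]) *With $X,Y,C,F,g$ as in Theorem 3.1, replace the smallness condition on $L$ by*
$$L<\frac{\delta(1-\alpha)\alpha}{\tau(1+\alpha)(1+\delta(1-\alpha))}\quad\text{for some }\alpha\in(0,1).$$
*Then $F+g$ is metrically regular relative to $C$ at $(x_0,y_0+g(x_0))$. Its exact modulus is at most $1/\mu$, where $\mu:=\frac{1-\alpha}{\tau(1+\alpha)}-L$, whenever this bound is meaningful, that is, whenever $\mu>0$. This is always so if $\delta\le1$.*

*Proof.* The hypothesis gives $(1+1/\delta)L<\frac{\alpha}{\tau(1+\alpha)}$, hence $1/\tau-(3+2/\delta)L>\mu$. So Theorem 3.1 gives the bound when $\mu>0$. If $\delta\le1$, then $\delta\alpha<1$, and the hypothesis forces $\mu>0$. If $\delta>1$, regularity follows from $\tau L<1$ and the last assertion of Theorem 3.1. □

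## 4 A coderivative criterion for relative metric regularity

Let $G(x):=F(x)\times F(x)$. For $\delta>0$, let $T(C,\delta)$ be the set of pairs $(y_1^*,y_2^*)\in Y^*\times Y^*$ such that
$$\|y_1^*+y_2^*\|=1,\qquad\|y_1^*\|\le1+\delta,$$
and such that, for some unit vector $a\in C$,
$$\langle y_1^*,a\rangle\le\delta,\qquad|\langle y_2^*,a\rangle|\le\delta.\tag{4.1}$$

**Remark 4.1** This definition differs from formula (5.5) of [13] in two respects.

First, we add the restriction $\|y_1^*\|\le1+\delta$, as in [12]. It shrinks $T(C,\delta)$, so it can only strengthen the theorem below.

Second, (5.5) is printed with $|\langle y_1^*,a\rangle|\le\delta$, and with that condition the criterion is false. Take $X=\mathbb R$, the Euclidean plane $Y=\mathbb R^2$, $F(x)=\{(x,0)\}$ and $C=\{0\}\times\mathbb R_+$. The only element of $D^*G(z)(y_1^*,y_2^*)$ is the first coordinate of $y_1^*+y_2^*$. Under the two-sided conditions, its absolute value is at least $\sqrt{1-4\delta^2}$ for $\delta<1/2$, so the lower limit in (4.2) below equals $1$. Yet $(0,t)\in F(0)+C$ has no preimage for $t>0$.

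The one-sided condition (4.1) is the one used in [12, (28)–(29)]. It is also the one that the proof in [13] actually derives, in its inequality (5.17). We therefore prove [13, Theorem 5.1] with this necessary correction.

**Theorem 4.1** *Let $X,Y$ be Asplund spaces and $C\subset Y$ a nonempty cone. Let $F:X\rightrightarrows Y$ be closed, let $(x_0,y_0)\in\operatorname{gph}F$, and assume that $F(x)$ is convex for $x$ near $x_0$. Put $z_0:=(x_0,y_0,y_0)$. If*
$$\liminf_{\substack{z\to z_0,\ z\in\operatorname{gph}G\\ \delta\downarrow0}}d\big(0,D^*G(z)(T(C,\delta))\big)>m>0,\tag{4.2}$$
*then $F$ is metrically regular relative to $C$ at $(x_0,y_0)$ with modulus $1/m$.*

As in [13], the value $z=z_0$ is allowed in the lower limit.

*Proof.* Choose $\gamma>0$ such that $F$ has convex values on $\mathbb B(x_0,\gamma)$ and
$$\|x^*\|>m+\gamma\quad\text{for all }z\in\operatorname{gph}G\cap\mathbb B(z_0,\gamma),\ \ x^*\in D^*G(z)(T(C,\gamma)).\tag{4.3}$$
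Fix $r\in(0,1/8]$ with $20r\le\gamma$, $5mr\le\gamma$ and $r+r^2/m<\gamma$.

Let $(x,y)\in\mathbb B(x_0,r)\times\mathbb B(y_0,r)$ satisfy $y\in F(x)+C(r)$ and $y\notin F(x)$. Let $v\in F(x)$ satisfy $\ell:=\|y-v\|<r^2$. It suffices to find $\bar u\in F^{-1}(y)$ with $\|\bar u-x\|\le\ell/m$. Indeed, letting $\ell$ tend to $d(y,F(x))$ then gives (1.1) with $\tau=1/m$, $\delta=r$ and $\varepsilon=r^2$.

*Step 1: choice of a ray.* Take $w'\in F(x)$ with $y-w'\in C(r)$. If $\|y-w'\|\le r$, put $w:=w'$. Otherwise put
$$w:=\theta w'+(1-\theta)v\in F(x),\qquad\theta:=r/\|y-w'\|.$$
In the latter case, $y-w$ is at distance less than $r^2$ from $\theta(y-w')$, which is a vector of $C(r)$ of norm $r$. Hence $r-r^2<\|y-w\|<2r$ and $d(y-w,C)<2r^2$.

In both cases $0<\|y-w\|\le2r$, and $b:=(y-w)/\|y-w\|$ satisfies $d(b,C)<3r$. Normalizing a point of $C$ within $3r$ of $b$, we get a unit vector $a\in C$ with
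$$\|a-b\|\le6r.\tag{4.4}$$

*Step 2: Ekeland's principle.* Define equivalent norms on $Y\times Y$ and $X\times Y\times Y$ by
$$|(p,q)|:=\max\Big\{\|p\|,\ \frac{\ell}{2r}\|q\|\Big\},\qquad\|(h,p,q)\|_\circ:=m\|h\|+r|(p,q)|.$$
Consider the closed set and the continuous function
$$M:=\{(u,y_1,y_2)\in\operatorname{gph}G:\ y-y_2\in\mathbb R_+b\},\qquad f(u,y_1,y_2):=|(y-y_1,\,y-y_2)|.$$
We have $(x,v,w)\in M$ and $f(x,v,w)=\ell$. Ekeland's principle for the norm $\|\cdot\|_\circ$ gives $\bar z=(\bar u,\bar v,\bar w)\in M$ such that $m\|\bar u-x\|\le\ell$, $\varphi:=f(\bar z)\le\ell$, and
$$f(z)+\|z-\bar z\|_\circ\ge\varphi\quad\text{for all }z\in M.\tag{4.5}$$
In particular $\|y-\bar v\|\le\varphi<r^2$ and $\|y-\bar w\|\le2r$, so $\bar z\in\mathbb B(z_0,\gamma)$.

It remains to prove that $y\in F(\bar u)$. Suppose not. Then $\varphi>0$, and $y-\bar w=\lambda b$ with $\lambda>0$.

*Step 3: separation.* Consider the closed bounded convex set
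$$D:=\big\{(h,\ y-\bar v+p,\ y-\bar w+tb):\ m\|h\|+\|p\|+r|t|\le(1-3r)\varphi\big\},$$
where $(h,p,t)\in X\times Y\times\mathbb R$. Let $k\in D$ correspond to $(h,p,t)$. Since $\ell/(2r)\le r$, we have $|(p,tb)|\le\|p\|+r|t|\le\varphi$. Hence, for $0<s\le1$,
$$f(\bar z+sk)+\|sk\|_\circ\le(1-s)\varphi+s\big(\|p\|+r|t|\big)+s\big(m\|h\|+2r\varphi\big)\le(1-rs)\varphi<\varphi.$$
By (4.5), $\bar z+sk\notin M$. On the other hand, $\bar z+sk$ satisfies the ray constraint in the definition of $M$ for all small $s$, uniformly in $k$, because $\lambda>0$ and $t$ is bounded. Therefore $\bar z+sD$ misses $\operatorname{gph}G$ for all small $s>0$.

Lemma 2.1 now gives points $z_n=(u_n,v_n,w_n)\to\bar z$ in $\operatorname{gph}G$ and unit normals $z_n^*=(x_n^*,p_n^*,q_n^*)\in N(\operatorname{gph}G,z_n)$. Put
$$\mu_n:=\max\big\{\|x_n^*\|/m,\ \|p_n^*\|,\ |\langle q_n^*,b\rangle|/r\big\}.$$
Computing the infimum of $z_n^*$ over $D$, the conclusion of the lemma reads
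$$(1-3r)\varphi\,\mu_n\le\langle p_n^*,y-\bar v\rangle+\langle q_n^*,y-\bar w\rangle+o(1).\tag{4.6}$$

*Step 4: convexity.* For large $n$ the set $F(u_n)$ is convex, so $\operatorname{gph}G$ contains the segments from $z_n$ to $(u_n,w_n,w_n)$ and to $(u_n,v_n,v_n)$. By (2.1),
$$\langle p_n^*,\bar w-\bar v\rangle\le o(1),\qquad\langle q_n^*,\bar v-\bar w\rangle\le o(1).$$
Thus in (4.6) we may replace $\bar w$ by $\bar v$, or $\bar v$ by $\bar w$. With $\sigma_n:=\|p_n^*+q_n^*\|$, these two replacements give, respectively,
$$(1-3r)\mu_n\le\sigma_n+o(1),\qquad\langle p_n^*+q_n^*,b\rangle\ge-o(1).\tag{4.7}$$

Since $1=\|z_n^*\|\le(m+2)\mu_n+\sigma_n$, the first inequality keeps $\sigma_n$ away from $0$ for large $n$. Dividing $z_n^*$ by $\sigma_n$, we may therefore assume that (4.7) holds with $\sigma_n=1$. As $(1-3r)^{-1}<1+5r\le2$, for large $n$ we have
$$\|x_n^*\|\le m(1+5r),\qquad\|p_n^*\|\le1+5r,\qquad|\langle q_n^*,b\rangle|\le2r,\qquad\langle p_n^*,b\rangle\ge-3r.$$
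In particular $\|p_n^*\|\le2$ and $\|q_n^*\|\le3$. By (4.4),
$$\langle-p_n^*,a\rangle\le15r,\qquad|\langle q_n^*,a\rangle|\le20r.$$
Hence $(-p_n^*,-q_n^*)\in T(C,\gamma)$. But $x_n^*\in D^*G(z_n)(-p_n^*,-q_n^*)$ and $\|x_n^*\|\le m+\gamma$, while $z_n\in\mathbb B(z_0,\gamma)$ for large $n$. This contradicts (4.3). □

**Remark 4.2** Take $C=\mathbb R_+\bar y$ if $\bar y\ne0$, and $C=Y$ if $\bar y=0$. Theorem 4.1 then gives the criterion [12, Theorem 5] for regularity in the direction $\bar y$, without its pseudo-Lipschitz assumption.
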